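\documentclass[journal,letterpaper]{IEEEtran}

\usepackage{amssymb,amsthm,amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Csum}{C_{\mathrm{sum}}}
\allowdisplaybreaks[1]

\begin{document}

\title{No Algorithm Computes the Capacity of Classical-Quantum Interference Channels with Strong Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The capacity region of a classical interference channel with strong interference has a single-letter formula and equals the Han-Kobayashi region. The same formula has been stated for channels with classical inputs and quantum outputs. We prove that every two-user classical-quantum interference channel can be simulated by one with strong interference: after a known shift and rescaling, part of the new capacity region reproduces the old one to any prescribed accuracy. Using Xiao's undecidability theorem for entropy differences, we then show that no algorithm approximates the sum capacity under strong interference to within any fixed number of bits, when alphabets and dimensions are part of the input. It is also undecidable whether the Han-Kobayashi region of such a channel is its capacity region. These results persist when strong interference is required of any prescribed finite number of tensor powers. The main tool is a quantum fingerprint that is highly informative on short blocks but has little entropy under a suitable long code. It also shows that, for every $k$, the capacity of a classical-quantum channel with state known noncausally to the sender can exceed the $k$-letter Gel'fand-Pinsker rate by an arbitrarily large factor.
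\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{onditioning} on a classical observation merely replaces one probability distribution by another. Conditioning on a quantum system has no such description. This matters for converse theorems in multi-user communication, where the outputs of the other channel uses serve as side information about the present one.

On the achievability side, classical-quantum networks have followed the classical theory closely. Winter found the capacity region of the multiple access channel \cite{W01}, and the interference channel was introduced in \cite{FHSSW12,SFWSH11}. Sen \cite{S12} achieved the quantum version of the Han-Kobayashi region \cite{HK81}. Hirche, Morgan and Wilde \cite{HMW16} reached that region with polar codes and successive decoding, by way of the compound multiple access channel, and suggested that many other classical results might carry over.

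It remains to ask when these rates are optimal. For classical channels they are not always optimal \cite{NXY15}, but they are under \emph{strong interference}, where each sender is heard at least as well by the unintended receiver as by the intended one \cite{CE87}. Both receivers may then decode both messages at no loss. The same capacity formula is stated for classical-quantum channels in \cite[Thm.~6]{SFWSH11}; see also \cite{FHSSW12}.

In this article we show that no formula which an algorithm can evaluate gives this capacity. Theorem~\ref{thm:sim} embeds the capacity region of an arbitrary two-user classical-quantum interference channel, to any accuracy and up to a known shift and scale, in that of a channel with strong interference. A solution for quantum strong interference would therefore also solve the general classical interference channel. Theorem~\ref{thm:main} assigns to each Turing machine a channel with strong interference. If the machine never halts, the classical formula is exactly right. If it halts, the formula and the Han-Kobayashi region miss the sum capacity by any prescribed number of bits. In both theorems strong interference can be imposed on any prescribed finite number of tensor powers. The achievability results cited above are unaffected, as is the theorem on very strong interference in \cite{FHSSW12,SFWSH11}.

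The closest earlier work is Xiao's recent proof that the quantum capacity is uncomputable \cite{X26}, which builds on \cite{BCLV24,BCV25}. It passes through an undecidable difference of output entropies of two classical-quantum channels. We use that result for Theorem~\ref{thm:main} and nowhere else. Our task is to impose strong interference, an exact inequality for all input distributions, without destroying the multi-letter behavior. Nonadditivity with classical inputs was exhibited for wiretap channels by Tikku, Berta and Renes \cite{TBR20}, and Beigi and Gohari \cite{BG14} showed that quantum conditioning can outperform classical conditioning. For quantum inputs, superadditivity at arbitrarily large block lengths appears in \cite{C15,ES15}.

Our tool is a quantum fingerprint \cite{BCWW01} of a long word, one block of which is the sender's actual input. We show that on a bounded number of uses, whatever the input distribution, an $m$-qubit fingerprint carries almost as much information as any function of the input with slightly fewer than $m$ bits. Yet if the sender keeps the word fixed and runs through its blocks, the fingerprints lie in a rotated symmetric subspace and can have entropy only $O(\log m)$ per use. Interference can thus look strong on short blocks and nearly disappear on long ones.

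Section~\ref{prel} fixes the setting and locates the gap in the classical converse. Section~\ref{fp} constructs the fingerprints. Sections~\ref{sim} and~\ref{und} prove the two main theorems, Section~\ref{gp} treats channels with state, and Section~\ref{concl} lists open questions.

\section{Preliminaries}\label{prel}

\subsection{Notation and definitions}

Alphabets and dimensions are finite, and logarithms are binary. We write $H$ for von Neumann entropy, $h$ for binary entropy, $d_H$ for Hamming distance and $x_+=\max\{x,0\}$. A channel is \emph{rational} if the entries of its output states have rational real and imaginary parts.

Separable states have nonnegative conditional entropy. Hence, if $X$ is classical and $B'B''$ is separable for each value of $X$,
\begin{equation}\label{eq:dim}
0\le I(X;B'|B'')\le\log\dim B'.
\end{equation}
For a mixture $\rho=\E\ket{\psi_X}\bra{\psi_X}$ of pure states, Jensen's inequality in the eigenbasis of $\rho$ gives
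\begin{equation}\label{eq:coll}
H(\rho)\ge-\E\log\bra{\psi_X}\rho\ket{\psi_X}.
\end{equation}

\subsection{Classical-quantum interference channels}

An interference channel is a map $W:(x_1,x_2)\mapsto\rho^{B_1B_2}_{x_1,x_2}$. Each sender has an independent message for her own receiver, and the receivers measure separately. The capacity region $\mathcal C(W)$ is defined with vanishing average error, and $\Csum(W)$ is its largest sum rate. Only the two marginal outputs matter, so we specify these and take their tensor product.

The region $\mathcal C(W)$ is the closure of the set of nonnegative pairs with
\begin{equation}\label{eq:multi}
NR_1\le I(X_1^N;B_1^N),\qquad NR_2\le I(X_2^N;B_2^N)
\end{equation}
for some $N$ and independent $X_1^N,X_2^N$. The converse follows from the Fano and Holevo bounds. For achievability, draw independent random codebooks over blocks of $N$ uses. Averaged over the other codebook, each receiver sees a memoryless channel, to which the single-user random coding bound \cite{HN03} applies.

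The channel has \emph{strong interference} if
\begin{equation}\label{eq:strong}
\begin{split}
I(X_1;B_1|X_2)&\le I(X_1;B_2|X_2),\\
I(X_2;B_2|X_1)&\le I(X_2;B_1|X_1)
\end{split}
\end{equation}
for all independent inputs. It suffices to check each inequality with the conditioning input fixed. We call $W$ \emph{$k$-strong} if $W^{\otimes j}$ has strong interference for all $j\le k$. The \emph{strong interference formula} is the region
\begin{equation}\label{eq:formula}
\begin{split}
R_1&\le I(X_1;B_1|X_2Q),\\
R_2&\le I(X_2;B_2|X_1Q),\\
R_1+R_2&\le\min_{b=1,2} I(X_1X_2;B_b|Q),
\end{split}
\end{equation}
with the union taken over inputs that are independent given a classical $Q$. Under \eqref{eq:strong} it is achievable \cite{FHSSW12,SFWSH11}.

The Han-Kobayashi region \cite{HK81,HMW16} uses private variables $V_1,V_2$ and common variables $V_3,V_4$, independent given $Q$, with $X_1=x_1(V_1,V_3)$ and $X_2=x_2(V_2,V_4)$. It is convex and contains the rates at which one sender can operate while the other input is fixed. Adding two of its defining constraints gives
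\[
R_1+R_2\le I(V_1;B_1|V_3V_4Q)+I(V_2V_3V_4;B_2|Q).
\]
By independence, conditioning the first term on $V_2$ cannot decrease it. Then \eqref{eq:strong} bounds it by $I(V_1;B_2|V_2V_3V_4Q)$. So under strong interference both this region and \eqref{eq:formula} obey
\begin{equation}\label{eq:hk}
R_1+R_2\le\log\dim B_2.
\end{equation}

\subsection{The converse for strong interference}

Fix $x_2^N$ and let $G_j=B_{2,1}\cdots B_{2,j-1}B_{1,j+1}\cdots B_{1,N}$. Exchanging one output at a time gives
\begin{multline*}
I(X_1^N;B_2^N)-I(X_1^N;B_1^N)\\
=\sum_j\big[I(X_{1,j};B_{2,j}|G_j)-I(X_{1,j};B_{1,j}|G_j)\big].
\end{multline*}
For classical outputs, each summand is an average of differences that \eqref{eq:strong} makes nonnegative. Then \eqref{eq:multi} gives $N(R_1+R_2)\le I(X_1^NX_2^N;B_2^N)$, and \eqref{eq:formula} follows by symmetry and subadditivity \cite{CE87}. For quantum outputs the argument works if \eqref{eq:strong} also holds conditionally on every quantum system correlated with the varying input, as in the complete channel orders of \cite{HRS22}.

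A small example shows that some extra hypothesis is needed. It uses the difference between parallel and antiparallel spins \cite{GP99}. Sender~1 chooses a bit $b$ and one of the six Pauli eigenstates $\psi$ of a qubit. Sender~2 chooses a two-qubit Pauli operator $P$. Receiver~2 obtains $P(\ket b\bra b\otimes\psi)P^\dagger$. Receiver~1 obtains $P$, $b$, and either $\psi$ or $\psi^T$ according as $b=0$ or $b=1$. Since transposition preserves spectra and receiver~1 sees $P$, condition \eqref{eq:strong} holds.

Now send $(0,\psi)$ and then $(1,\psi)$, with $\psi$ and the two Pauli operators uniform and independent. The averages of $\psi\otimes\psi$ and $\psi\otimes\psi^T$ have nonzero spectra $(\frac13,\frac13,\frac13)$ and $(\frac12,\frac16,\frac16,\frac16)$. Thus \eqref{eq:multi} gives the sum rate $\frac52-\frac14\log3>2.1$, whereas \eqref{eq:hk} allows only $2$.

\section{Fingerprint channels}\label{fp}

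Let $m\ge2^{12}$ be a power of two, let $0\le g\le m/2$ be an integer, and put
\[
d=2^m,\quad r=m-g,\quad \ell=m-5\log m,\quad n=2^r/m^7.
\]
Fix an $n$-element set $\mathcal I\subset\mathbb F_2^m$. Let $\mathcal Z\subseteq\mathbb F_2^m$ consist of the vectors supported on the first $r$ coordinates. A \emph{word} is a list $w=(w_i)_{i\in\mathcal I}$ of $m$-bit blocks, so the set $\mathcal W$ of words has $\log|\mathcal W|=2^r/m^6$.

For a sign vector $s\in\{\pm1\}^{\mathbb F_2^m}$ write $\ket s=d^{-1/2}\sum_t s(t)\ket t$. Let $\mathsf X^i\ket t=\ket{t+i}$ and $\mathsf Z^z\ket t=(-1)^{z\cdot t}\ket t$. Given a sign vector $s_w$ for each word, the \emph{fingerprint channel} has input alphabet $\mathcal X=\mathcal W\times\mathcal I\times\mathcal Z$ and prepares an $m$-qubit system $F$ in the state
\[
\ket{\psi_{w,i,z}}=\mathsf X^i\mathsf Z^z\ket{s_w}.
\]
A \emph{sweep} consists of $n$ uses with inputs $(w,i,z_i)$, $i\in\mathcal I$, all with the same word.

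\begin{prop}\label{prop:fp}
From $m$ and $g$ one can compute sign vectors with the following properties.
\begin{enumerate}
\item[(a)] For $j\le m$, every $f:\mathcal X\to\{0,1\}^\ell$ and every distribution on $\mathcal X^j$,
\[
H(F^j)\ge(1-1/m)\,H\big(f(X_1),\dots,f(X_j)\big).
\]
\item[(b)] For every $N$, every $f:\mathcal X\to\{0,1\}^r$ and every distribution on $\mathcal X^N$,
\[
H(F^N)\ge\frac gr\Big[H\big(f(X_1),\dots,f(X_N)\big)-N\Big].
\]
\item[(c)] In a sweep with fixed $z_i$ and any distribution of $w$, we have $H(F^n)\le n(g+8\log m)$.
\item[(d)] In a sweep, let the $z_i$ be uniform, mutually independent and independent of $w$. If $w$ is uniform on a set of $2^{rn}$ words, then $H(F^n)\ge n(m-3)$. If $g=0$, then $H(F^n)=nm$ for any distribution of $w$.
\end{enumerate}
\end{prop}

Part (a) is the delicate one. It must have no additive error, because \eqref{eq:strong} includes nearly deterministic inputs. There are also too many words for all pairwise squared overlaps to be close to $1/d$. We show instead that every subfamily of moderate size is, on average, near a family with such overlaps.

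\subsection{Choice of the states}

Put $\mu=4m^2/d$, $\tau=m^{-3}$ and $J=md^m$. Call a list of sign vectors $u_1,u_2,\dots$ \emph{incoherent} if $|\bra{u_p}\mathsf X^i\mathsf Z^z\ket{u_q}|^2\le\mu$ for all $p,q$ and $i,z\in\mathbb F_2^m$, except when $p=q$ and $i=z=0$. Define
\[
\kappa(w,w')=\E_{z\in\mathcal Z}|\bra{s_w}\mathsf Z^z\ket{s_{w'}}|^2.
\]

\begin{lem}\label{lem:choice}
The vectors $s_w$ can be chosen so that:
\begin{enumerate}
\item[(i)] $|\langle\psi_x|\psi_{x'}\rangle|^2\le2^{-g}$ for $x\ne x'$;
\item[(ii)] $\kappa(w,w')\le4/d$ for $w\ne w'$;
\item[(iii)] for every list $w^1,w^2,\dots$ of at most $J$ distinct words, there is an incoherent list $u_1,u_2,\dots$ with $\sum_{p\le q}d_H(s_{w^p},u_p)\le\tau dq$ for every $q$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
Choose all signs independently and uniformly. For a uniform $s$ and $\nu>0$, Hoeffding's inequality gives
\begin{equation}\label{eq:hoef}
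\Pr\{|\bra s\mathsf X^i\mathsf Z^z\ket{s'}|^2>\nu\}\le2e^{-\nu d/4}
\end{equation}
when $s'$ is fixed, and also when $s'=s$ and $(i,z)\ne(0,0)$. In the latter case the inner product vanishes if $i=0$. If $i\ne0$, it is a sum of $d/2$ independent signs $s(t)s(t+i)$ with coefficients of modulus at most $2/d$. So (i) fails with probability at most $2|\mathcal W|^2d^2e^{-2^r/4}<1/4$.

Averaging over $z$ gives $\kappa(w,w')=d^{-2}\sum_{v\in\mathbb F_2^r}S_v^2$, where $S_v$ is the sum of $s_w(t)s_{w'}(t)$ over the $2^g$ strings $t$ beginning with $v$. For $w\ne w'$ the $S_v$ are independent sums of independent signs, and $\E\exp(S_v^2/2^{g+2})\le\sqrt2$. By Markov's inequality, (ii) fails with probability at most $|\mathcal W|^2(\sqrt2/e)^{2^r}<1/4$.

For (iii), fix a list of words and choose the $u_p$ in order. Let $\mathcal G_p$ be the set of sign vectors extending $u_1,\dots,u_{p-1}$ to an incoherent list. By \eqref{eq:hoef}, its complement has measure at most $2Jd^2e^{-m^2}\le1/2$. Let $u_p$ be a point of $\mathcal G_p$ nearest to $s_{w^p}$, with ties broken lexicographically, and let $D_p$ be its distance from $s_{w^p}$.

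Condition on the sign vectors of the earlier words. The bounded differences estimate \cite{M89} gives $\E e^{t(D_p-\E D_p)}\le e^{t^2d/8}$ for all real $t$. Since $\Pr\{D_p=0\}\ge1/2$, its instance at $-t$ gives $e^{t\E D_p}\le2e^{t^2d/8}$. Hence $\E e^{tD_p}\le2e^{t^2d/4}$. Iterating this with $t=2\tau$ yields
\[
\Pr\Big\{\sum_{p\le q}D_p>\tau dq\Big\}\le\big(2e^{-\tau^2d}\big)^q.
\]
This event depends only on the first $q$ words, and $|\mathcal W|\le2^{\tau^2d}$. So (iii) fails with probability at most $\sum_{q\ge1}\big(2(2/e)^{\tau^2d}\big)^q<1/4$.
\end{IEEEproof}

All three conditions can be checked in finite time, so a suitable family can be found by enumeration. We fix one.

\subsection{Entropy on short blocks}

\begin{lem}\label{lem:disc}
Let $j\le m$ and $f:\mathcal X\to\{0,1\}^\ell$. For each $a$ in a subset of $(\{0,1\}^\ell)^j$, choose $x(a)\in\mathcal X^j$ with $f(x_t(a))=a_t$ for all $t$, and put $e_a=\bigotimes_t\ket{\psi_{x_t(a)}}$. Some POVM identifies $a$ from $e_a$ with error at most $24/m^2$ for every $a$.
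\end{lem}

\begin{IEEEproof}
By the minimax theorem, it suffices to attain this average error for each prior on $a$. At most $j2^{\ell j}\le J$ words occur. Give each the probability with which it appears at a uniformly chosen position of $x(a)$, and list the words in decreasing order of that probability. Apply Lemma~\ref{lem:choice}(iii). Summation by parts shows that the mean distance from a word's sign vector to its replacement is at most $\tau d$.

Let $\tilde e_a$ be $e_a$ with all sign vectors replaced. We have $\langle s|u\rangle=1-2d_H(s,u)/d$, and $1-\prod c_t\le\sum(1-c_t)$ for $c_t\in[-1,1]$. Therefore
\[
\E\|e_a-\tilde e_a\|^2\le4j\tau\le4/m^2.
\]
If $a_t\ne b_t$, then $x_t(a)\ne x_t(b)$. By incoherence, the Gram matrix $\Gamma$ of the $\tilde e_a$ satisfies
\[
\sigma_a:=\sum_{b\ne a}|\Gamma_{ab}|^2\le(1+2^\ell\mu)^j-1\le8/m^2.
\]
As in \cite{HJSWW96}, the square-root measurement $\{M_a\}$ of the $\tilde e_a$ succeeds on $\tilde e_a$ with probability $(\sqrt\Gamma)_{aa}^2\ge1-\sigma_a$, because $\sqrt x\ge(3x-x^2)/2$. Its error on $e_a$ is
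\[
\|(1-M_a)^{1/2}e_a\|^2\le2\sigma_a+2\|e_a-\tilde e_a\|^2,
\]
which has mean at most $24/m^2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:fp}(a)]
Let $\pi$ be the distribution of $a=(f(X_1),\dots,f(X_j))$. For each $a$ in its support, draw $x(a)$ from the conditional distribution of $X^j$. By concavity of the entropy, it suffices to bound $H(\sum_a\pi_ae_ae_a^\dagger)$ for every such selection.

Take the POVM $\{M_a\}$ of Lemma~\ref{lem:disc}, with error at most $\delta_0=24/m^2$, and let $o$ be a most likely value of $a$. Modify the measurement by first testing the projector onto $e_o$ and answering $o$ if the test succeeds. It now never errs on $e_o$. For $a\ne o$, inserting $M_a+(1-M_a)$ gives $|\langle e_o|e_a\rangle|\le2\sqrt{\delta_0}$, whence
\[
\|M_a^{1/2}(1-e_oe_o^\dagger)e_a\|\ge\sqrt{1-\delta_0}-2\delta_0.
\]
So the error on $e_a$ is at most $\delta=5\delta_0$.

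Let $K_a$ be the outcome distribution on $e_a$, and let $\omega=\sum_a\pi_aK_a$. Then $D(K_o\|\omega)=\log(1/\omega_o)$. For $a\ne o$, recording only whether the outcome is $a$ gives
\[
D(K_a\|\omega)\ge(1-\delta)\log(1/\omega_a)-h(\delta).
\]
By the Holevo bound and Gibbs' inequality, the entropy in question is at least
\[
\sum_a\pi_aD(K_a\|\omega)\ge(1-\delta)H(\pi)-(1-\pi_o)h(\delta).
\]
Finally, $1-\pi_o\le\log(1/\pi_o)\le H(\pi)$, and $\delta+h(\delta)\le240m^{-2}\log m\le1/m$.
\end{IEEEproof}

\subsection{Entropy on long blocks}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:fp}(b)--(d)]
For (b), put $Y=(f(X_1),\dots,f(X_N))$, and let $d_H$ count differing $r$-bit symbols. The numbers $\omega(y)=2^{-N}\E\,2^{-rd_H(y,Y)}$ sum to at most one. Let $\rho$ be the average output, and let $x^N$ have image $y$. Lemma~\ref{lem:choice}(i) and concavity of $t^{g/r}$ give
\[
\bra{\psi_{x^N}}\rho\ket{\psi_{x^N}}\le\E\,2^{-gd_H(y,Y)}\le\big(2^N\omega(y)\big)^{g/r}.
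\]
Now apply \eqref{eq:coll} and Gibbs' inequality.

For (c), undoing the fixed Pauli operators puts every output in the symmetric subspace of $(\mathbb C^d)^{\otimes n}$. Its dimension is $\binom{n+d-1}{n}\le(2ed/n)^n\le(2^gm^8)^n$.

For (d), we have $\kappa(w,w)=2^{-r}$ and $2r\ge m$. By Lemma~\ref{lem:choice}(ii), the expectation of the average state in any output vector with word $w$ is
\[
\E_{w'}\kappa(w,w')^n\le2^{-2rn}+(4/d)^n\le(8/d)^n,
\]
so \eqref{eq:coll} gives the first claim. If $g=0$, averaging over $z_i$ makes the $i$th output maximally mixed for every $w$.
\end{IEEEproof}

\section{Simulating an arbitrary interference channel}\label{sim}

Giving each receiver a fingerprint of the other sender's input creates strong interference. It also creates a link over which that sender could describe her interference. To make such help cost as much as it gains, we let the receiver's own sender modulate the fingerprint with $r$ bits per use. The remaining $g$ qubits keep the cross link stronger than the direct link, and Proposition~\ref{prop:fp}(b) shows that they are essentially wasted when both senders use high rates.

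\begin{thm}\label{thm:sim}
Let $V$ be a classical-quantum interference channel, let $k\ge1$, and let $\epsilon\in(0,1/2]$ be rational. There are positive integers $L,r$ and a $k$-strong channel $W$ such that:
\begin{enumerate}
\item[(a)] if $(R_1,R_2)\in\mathcal C(V)$, then
\[
\big(r+L(R_1-\epsilon),\,r+L(R_2-\epsilon)\big)\in\mathcal C(W);
\]
\item[(b)] if $R_1,R_2\ge-\epsilon$ and $(r+LR_1,r+LR_2)\in\mathcal C(W)$, then $\big((R_1-\epsilon)_+,(R_2-\epsilon)_+\big)\in\mathcal C(V)$;
\item[(c)] $|\Csum(W)-2r-L\,\Csum(V)|\le2\epsilon L$.
\end{enumerate}
If $V$ is rational, then so is $W$, and $(W,L,r)$ can be computed from $(V,k,\epsilon)$.
\end{thm}

\begin{IEEEproof}
Let $\alpha\ge1$ be an integer such that the input alphabets and output dimensions of $V$ have size at most $2^\alpha$. Use Proposition~\ref{prop:fp} with
\[
L=\lfloor m/\log m\rfloor,\qquad g=\alpha L+5\log m,
\]
and put $\theta=(\log m)^{-2}$ and $\lambda=g/r$. For large $m$ we have $g\le m/2$, $k\le m$ and $\theta^k\ge1/m$. Every error term below is at most a fixed multiple of $\theta m+\log m+\lambda\alpha L$. This explicit quantity is $o(L)$, so a sufficiently large $m$ can be computed.

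\emph{The channel.} Each sender inputs a pair $(w,i)$. The first $\ell=r+\alpha L$ bits of $w_i$, denoted by $f(w,i)$, are read as a pair $(z,a)$. Here $z\in\mathcal Z$, and $a$ is a string of $L$ input letters of $V$, obtained through a fixed surjection.

We first define a channel $W_0$. Suppose the inputs $(w,i)$ and $(w',i')$ are read as $(z_1,a_1)$ and $(z_2,a_2)$. Let $C_1,C_2$ be the outputs of $V^{\otimes L}$ on $(a_1,a_2)$. Receiver~1 obtains $C_1$ and a system $F_1$ in the state $\psi_{w',i',z_1}$. Receiver~2 obtains $C_2$ and a system $F_2$ in the state $\psi_{w,i,z_2}$.

In $W$, each receiver's output is, independently with probability $\theta$, replaced by that receiver's fingerprint with $z=0$. A flag tells the receiver whether this happened. Condition on the flags and apply \eqref{eq:dim} to the affected uses. Since an output of $W_0$ has dimension at most $2^{2m}$, each mutual information in \eqref{eq:multi} differs between $W$ and $W_0$ by at most $2\theta m$ per use.

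\emph{Strong interference.} Let $j\le k$, fix $x_2^j$, and let $Y$ list the $j$ values of $f$ on the inputs of sender~1. The output $B_1^j$ depends on $X_1^j$ only through $Y$, and not at all if all $j$ outputs are replaced. Also, $B_2^j$ contains the fingerprints of $X_1^j$, with values of $z$ that are fixed given the flags. By Proposition~\ref{prop:fp}(a),
\begin{align*}
I(X_1^j;B_1^j)&\le(1-\theta^j)H(Y)\\
&\le(1-1/m)H(Y)\le I(X_1^j;B_2^j).
\end{align*}
The other inequality is symmetric.

\emph{Achievability.} Take independent $N$-letter inputs for $V$ with normalized mutual informations $R_1,R_2$. Draw $nL$ independent copies, and call the resulting strings $A_1,A_2$. They fill $Nn$ uses of $W_0$. Let $Z_1,Z_2$ be independent uniform strings in $\mathcal Z^{Nn}$. Each sender packs her data into $N$ words by a fixed encoding and performs $N$ sweeps.

Given $A_1$, the $N$ sweeps making up $F_2$ are independent, and each uses a word that is uniform on $2^{rn}$ values. Proposition~\ref{prop:fp}(c),(d) gives
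\begin{align*}
H(F_2)&\ge H(F_2|A_1)\ge Nn(m-3),\\
H(F_2|Z_2)&\le Nn(g+8\log m).
\end{align*}
Since $A_2$ and $Z_2$ are independent,
\begin{align*}
I(X_2;B_2)&\ge I(A_2;C_2)+I(Z_2;F_2)\\
&\ge Nn(LR_2+r-8\log m-3).
\end{align*}
The same holds for user~1. Passing to $W$ and taking closures proves (a).

\emph{Converse.} Take any independent inputs for $N$ uses of $W_0$, and omit superscripts. For $b=1,2$ put
\[
u_b=I(X_b;B_b)/N,\qquad v_b=I(A_b;C_b)/(NL),
\]
so that $(v_1,v_2)\in\mathcal C(V)$. Given $X_2$, the output $B_1$ depends on $X_1$ only through $(Z_1,A_1)$. Hence
\[
Nu_1\le H(Z_1A_1)\le H(Z_1|A_1)+N\alpha L.
\]
Given $A_1$ and $X_2$, the system $C_2$ is in a fixed state and is uncorrelated with $F_2$. Strong subadditivity and Proposition~\ref{prop:fp}(b) give
\[
H(F_2|C_2X_2)\ge H(F_2|A_1X_2)\ge\lambda N(u_1-\alpha L-1).
\]
Now $Nu_2=I(A_2;C_2)+H(F_2|C_2)-H(F_2|C_2X_2)$ and $H(F_2|C_2)\le Nm=N(1+\lambda)r$. Therefore
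\begin{equation}\label{eq:conv}
(u_2-r)+\lambda(u_1-r)\le Lv_2+\lambda(\alpha L+1),
\end{equation}
and likewise with the users exchanged.

Under the hypothesis of (b), we can choose the inputs so that $u_b\ge r+LR_b-2\theta m-1\ge r-L$. Then \eqref{eq:conv} and its counterpart give $v_b\ge R_b-\epsilon$, proving (b). Adding the two inequalities gives, for all inputs,
\[
(1+\lambda)(u_1+u_2-2r)\le L\,\Csum(V)+2\lambda(\alpha L+1).
\]
This proves the upper bound in (c). The lower bound follows from (a).
\end{IEEEproof}

\section{Optimality of the Han-Kobayashi region}\label{und}

\subsection{An undecidable entropy difference}

For a family of states $(\xi_a)$ and a random string $A^N$, we write $\xi^N$ for the system in the state $\E\bigotimes_j\xi_{A_j}$. We use the following result.

\begin{thm}[Xiao \cite{X26}]\label{thm:xiao}
From a Turing machine one can compute a finite alphabet, density matrices $\xi_a,\zeta_a$ with algebraic entries, computable reals $c_a$, and a rational $\gamma_0>0$ with the following property. Put
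\[
\Phi_N=H(\xi^N)-H(\zeta^N)+\sum_{j=1}^N\E\,c_{A_j}.
\]
If the machine does not halt, then $\Phi_N\le0$ for every $N$ and every distribution of $A^N$. If it halts, then $\Phi_N\ge\gamma_0N$ for some $N$ and some distribution.
\end{thm}

Up to a constant per letter, $\Phi_N$ is the score in \cite[Eq.~(6)]{X26}. The two implications are Proposition~6 and Eq.~(13) of that paper, combined with its Proposition~2 and the parameters fixed in its Section~8. We first remove the linear term.

\begin{lem}\label{lem:normal}
From a Turing machine one can compute a finite alphabet $\mathcal A$, rational families $(\beta_a)$ and $(\eta_a)$ of states on qubits, and a rational $\gamma>0$ such that
\[
\Psi_N=I(A^N;\beta^N)-H(\eta^N)
\]
is never positive if the machine does not halt, and is at least $\gamma N$ for some $N$ and some distribution if it halts.
\end{lem}

\begin{IEEEproof}
Embed $\xi_a,\zeta_a$ in qubits and approximate them by rational states. Replacing one tensor factor at a time and using continuity of the conditional entropy \cite{W16}, we can make $\Phi_N$ change by at most $\gamma_0N/8$, uniformly in $N$ and the distribution.

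Choose an integer $t_0\ge0$ for which all the numbers $b_a=c_a+H(\xi_a)-\gamma_0/2+t_0$ are positive. Then choose a large integer $\Lambda$ and rationals $q_a\in[0,1/2]$ with
\[
\max_a|\Lambda q_a-b_a|+h\big(\max_aq_a\big)\le\gamma_0/8.
\]
A new letter is a pair $(a,v)$ with $v\in\{0,1\}^\Lambda$. The output $\beta$ consists of $\xi_a$ and a classical register $O$, which holds $v$ with probability $q_a$ and an erasure symbol otherwise. The output $\eta$ consists of $\zeta_a$ and $t_0$ maximally mixed qubits.

Each $O_j$ adds at most $H(O_j)\le\Lambda\E q_{A_j}+h(\max_aq_a)$ to the mutual information. If the $v_j$ are uniform and independent of each other and of the old letters, the registers together add at least $\Lambda\sum_j\E q_{A_j}$. Also $I(A^N;\xi^N)=H(\xi^N)-\sum_j\E H(\xi_{A_j})$. In terms of the original $\Phi_N$, it follows that $\Psi_N\le\Phi_N-\gamma_0N/4$ always, and $\Psi_N\ge\Phi_N-3\gamma_0N/4$ for independent uniform $v_j$. Take $\gamma=\gamma_0/4$.
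\end{IEEEproof}

\subsection{Interference channel}

We now attach a fingerprint to one sender only. This removes the approximation error from the converse, so that in the nonhalting case the capacity region is known exactly.

\begin{thm}\label{thm:main}
There is an algorithm which, given a Turing machine and positive integers $k$ and $\Delta$, outputs an integer $T$ and a rational $k$-strong channel $W$ with the following properties. Let $\mathcal T=\{(R_1,R_2)\ge0:R_1+R_2\le T\}$.
\begin{enumerate}
\item[(a)] For each $j\le k$, the Han-Kobayashi region and the region \eqref{eq:formula} of $W^{\otimes j}$ both equal $j\mathcal T$.
\item[(b)] If the machine does not halt, then $\mathcal C(W)=\mathcal T$.
\item[(c)] If the machine halts, then $\Csum(W)\ge T+\Delta$.
\end{enumerate}
Consequently, for every $k$, no algorithm approximates the sum capacity of all rational $k$-strong channels to within any fixed additive error. Nor does any algorithm decide whether the Han-Kobayashi region of such a channel is its capacity region.
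\end{thm}

\begin{IEEEproof}
Apply Lemma~\ref{lem:normal}. Let $\eta$ have $t$ qubits, and choose an integer $\alpha\ge1$ with $|\mathcal A|,\dim\beta\le2^\alpha$. Use Proposition~\ref{prop:fp} with $g=0$, and put
\[
L=\lfloor\ell/\alpha\rfloor,\qquad\theta=(\log m)^{-2},\qquad T=Lt+m.
\]
Take $m\ge k$ so large that $\theta^k\ge1/m$ and
\begin{equation}\label{eq:large}
L(\gamma-\theta\alpha)-8\log m\ge\Delta.
\end{equation}

\emph{The channel.} Sender~1 inputs $(w,i,y)$ with $y\in\{0,1\}^T$. Let $f(w,i)$ be the first $\ell$ bits of $w_i$. A fixed surjection turns these bits into a string $a\in\mathcal A^L$, and we write $\beta_a,\eta_a$ for the corresponding product states. Sender~2 inputs a mode, $0$ or $1$, and a Pauli operator $P$ on $T$ qubits. Receiver~1 always obtains the input of sender~2. The other outputs are as follows.
\begin{itemize}
\item In mode $0$, receiver~1 obtains $\beta_a$ with probability $1-\theta$ and an erasure flag otherwise. Receiver~2 obtains $P(\eta_a\otimes\ket{\psi_{w,i,0}}\bra{\psi_{w,i,0}})P^\dagger$.
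\item In mode $1$, receiver~1 obtains $y$, and receiver~2 obtains $P\ket y\bra yP^\dagger$.
\end{itemize}
This channel is rational and can be computed.

\emph{Strong interference.} The second inequality in \eqref{eq:strong} holds on every block, since receiver~1 sees $X_2$. For the first, fix $x_2^N$ and undo its Pauli operators. Let $M$ be the set of uses in mode $0$, and let $Y$ list the strings $y$ at the other uses. Subscripts $M$ collect variables or systems at the uses in $M$, and $\tilde\beta$ denotes the output after erasures. Then $B_2^N$ is equivalent to $Y\eta_MF_M$, and
\begin{equation}\label{eq:b1}
I(X_1^N;B_1^N)=H(Y)+I(A_M;\tilde\beta_M|Y).
\end{equation}
If $N\le k$, all of $\beta_M$ is erased with probability at least $1/m$. The last term is therefore at most $(1-1/m)H(f_M|Y)$, which is at most $H(F_M|Y)$ by Proposition~\ref{prop:fp}(a). Since the fingerprints are pure,
\[
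I(X_1^N;B_1^N)\le I(X_1^N;YF_M)\le I(X_1^N;B_2^N).
\]
Thus $W$ is $k$-strong.

\emph{Part (a).} In mode $1$, either sender can convey $T$ bits to both receivers while the other input is fixed. So both regions contain $(jT,0)$ and $(0,jT)$, and hence $j\mathcal T$. The reverse inclusions follow from \eqref{eq:hk}.

\emph{Part (b).} Let $N$ be arbitrary and again fix $x_2^N$. By separability,
\[
H(B_2^N)=H(Y)+H(\eta_MF_M|Y)\ge H(Y)+H(\eta_M|Y).
\]
Together with \eqref{eq:b1} and data processing, this gives
\[
I(X_1^N;B_1^N)-H(B_2^N)\le I(A_M;\beta_M|Y)-H(\eta_M|Y).
\]
The right side is an average of values of $\Psi_{L|M|}$, or zero if $M$ is empty. It is therefore nonpositive. For any independent inputs we conclude that
\begin{align*}
&I(X_1^N;B_1^N)+I(X_2^N;B_2^N)\\
&\quad\le I(X_1^N;B_1^N|X_2^N)+NT-H(B_2^N|X_2^N)\le NT.
\end{align*}
By \eqref{eq:multi} and part (a), $\mathcal C(W)=\mathcal T$.

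\emph{Part (c).} Take a distribution of $A^N$ with $\Psi_N\ge\gamma N$. Sender~1 draws $nL$ independent copies, packs them into $N$ words, and performs $N$ sweeps with $y=0$. Sender~2 uses mode $0$ and independent uniform Pauli operators. Over these $Nn$ uses, \eqref{eq:dim} bounds the loss from erasures and gives
\[
I(X_1;B_1)\ge nL\,I(A^N;\beta^N)-Nn\,\theta\alpha L.
\]
The average state of $B_2$ is maximally mixed. Subadditivity and Proposition~\ref{prop:fp}(c) give
\[
I(X_2;B_2)\ge NnT-nL\,H(\eta^N)-8Nn\log m.
\]
By \eqref{eq:large}, the sum is at least $Nn(T+\Delta)$.

Finally, an algorithm for either of the last two tasks would decide halting. For the first task, take $\Delta$ greater than twice the allowed error.
\end{IEEEproof}

\section{Channels with state}\label{gp}

Consider a single-user channel whose quantum output $B$ depends on a classical input and on an i.i.d.\ classical state $S$. The sender knows the whole state sequence in advance. The $k$-letter Gel'fand-Pinsker rate is
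\[
\mathrm{GP}_k=\frac1k\sup\big[I(U;B^k)-I(U;S^k)\big],
\]
where the classical variable $U$ and the inputs may depend arbitrarily on $S^k$. For classical outputs the capacity is $\mathrm{GP}_1$ \cite{GP80}. For quantum outputs, Boche, Cai and N\"otzel \cite{BCN16} obtained a regularized formula. Regularization can account for almost all of the capacity.

\begin{thm}
For every power of two $m\ge2^{12}$ there is such a channel, with pure $m$-qubit outputs, whose capacity is at least $m-8\log m$, although $\mathrm{GP}_k\le6\log m$ for all $k\le m$.
\end{thm}

\begin{IEEEproof}
Take $g=0$ and let $S$ be uniform on $\{0,1\}^m$. On input $(w,i,z)$, the channel overwrites the block $w_i$ with $S$ and outputs the fingerprint of the resulting triple. The first $\ell$ bits of $S$ are a function of that triple. For $k\le m$, Proposition~\ref{prop:fp}(a), applied for each value of $U$, gives
\[
H(B^k|U)\ge H(S^k|U)-k(5\log m+1).
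\]
Since $H(B^k)\le km=H(S^k)$, the bound on $\mathrm{GP}_k$ follows.

For the lower bound, the sender takes the next $n$ states as her word and performs a sweep. Overwriting then changes nothing. This defines a memoryless channel with input $(z_i)_{i\in\mathcal I}$. By Proposition~\ref{prop:fp}(c),(d), its Holevo information is at least $n(m-8\log m)$.
\end{IEEEproof}

\section{Conclusion}\label{concl}

With quantum receivers, channels with strong interference can simulate the general two-user interference channel. The rates reached by simultaneous or successive decoding in \cite{FHSSW12,S12,HMW16} are exactly optimal for some of these channels and not for others, and no algorithm distinguishes the two cases.

Several questions remain. The gap in Theorem~\ref{thm:main} is additive and may be small compared with $T$. Time sharing always attains half the sum capacity, and we do not know whether an algorithm can guarantee a better factor. Our alphabets and dimensions grow with the machine, so the case of fixed dimensions is left open. Strong interference of all tensor powers restores \eqref{eq:formula}, but we do not settle whether that condition is decidable. Nor do we settle whether the capacity in Section~\ref{gp} is computable.

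\end{document}
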